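\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\orb}{O}
\DeclareMathOperator{\POL}{POL}
\newcommand{\CC}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Generic skew-symmetric matrix polynomials with bounded rank:
an elementary proof for every grade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of De Ter\'an, Dmytryshyn, and Dopico:
if $d\ge1$ and $2\le 2r\le m-1$, then one explicit complete eigenstructure
is dense among the $m\times m$ complex skew-symmetric matrix polynomials
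of grade $d$ and rank at most $2r$. The proof treats even and odd grades
together and uses no linearizations, canonical forms of pencils, or
results on orbit closures. Its key step writes each such polynomial as a
sum of $r$ terms $uv^T-vu^T$ with $\deg u+\deg v\le d$.
\end{abstract}

\section{Introduction}

Sets of matrix polynomials with fixed grade and bounded rank can often be
described by finitely many generic eigenstructures. Descriptions of this
kind are known, among other classes, for general pencils \cite{DeDo08},
general matrix polynomials \cite{DmDo17}, and symmetric matrix
polynomials of odd grade \cite{DeDD20}. For singular skew-symmetric
matrix polynomials there is just one generic eigenstructure for each rank
bound: it has no eigenvalues, and its minimal indices differ by at most
one. This was proved for odd grade by Dmytryshyn and Dopico
\cite{DmDo18}, and for even grade by De Ter\'an, Dmytryshyn, and Dopico
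\cite{DeDD24}. In this paper we give a single elementary proof for all
grades.

The existing proofs reduce the problem to pencils. They rely on the
skew-symmetric Kronecker form \cite{Thom91}, on the rules for inclusion
of orbit closures under strict equivalence \cite{Bole98} and under
congruence \cite{DmKa14}, and on a structured linearization, for which
one needs a formula for the minimal indices and a perturbation theorem
\cite{Dmyt17}. A realization theorem \cite{Dmyt17} supplies a polynomial
with the generic eigenstructure. The linearization exists only for odd
grade, so the even case also requires raising the grade and studying
pencils with a prescribed number of infinite blocks. None of these tools
is needed here. Beyond the definitions, the only result on matrix
polynomials that we quote is the predictable degree property of minimal
bases.

The work closest to ours is that of Dmytryshyn, Dopico, and Hellberg
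\cite{DmDH26}, which builds on \cite{DmDV25}. They show that the
polynomials $UV^T-VU^T$, where $U$ and $V$ have $r$ columns and grades
$\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, are dense among the
skew-symmetric polynomials of grade $d$ and rank at most $2r$. Their
proof factors the polynomials of rank $2r$ without eigenvalues, and it
uses the theorem of \cite{DeDD24,DmDo18} to know that these are dense. We
argue in the opposite direction; see Table~\ref{tab}. What makes this
possible is a degree reduction, Theorem~\ref{th:dec}, that factors
\emph{every} skew-symmetric polynomial, whatever its eigenstructure. The
dense parametrization then follows from one identity. After that, it is
enough to check two rank conditions on one example.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{4.7cm}|p{6.6cm}|}
\hline
 & \textbf{Result} & \textbf{Derived from}\\ \hline
\cite{DmDo18} & generic eigenstructure, odd $d$ &
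orbit closures of pencils and a structured linearization\\ \hline
\cite{DeDD24} & generic eigenstructure, even $d$ &
the same tools, applied in grade $d+1$\\ \hline
\cite{DmDH26} & dense parametrization &
the generic eigenstructure and minimal rank factorizations\\ \hline
this paper & both results, all $d\ge1$ &
a degree reduction and dimension counts\\ \hline
\end{tabular}
\caption{Results on $m\times m$ skew-symmetric matrix polynomials of
grade $d$ and rank at most $2r$, where $2\le2r\le m-1$.}
\label{tab}
\end{table}

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:aux} contains
the decomposition and the parametrization. In Section~\ref{sec:main} we
give the rank conditions and the example, and we prove the main result,
Theorem~\ref{th:main}. Section~\ref{sec:concl} contains concluding
remarks. The earlier ideas behind each step are credited where they are
used.

\section{Preliminaries on skew-symmetric matrix polynomials}
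\label{sec:prel}

Throughout, $d$, $m$, and $r$ are integers with $d\ge1$ and
$2\le2r\le m-1$. We define integers $p$, $\beta$, and $t$ by
\begin{equation}\label{eq:pbt}
p=m-2r,\qquad rd=p\beta+t,\qquad 0\le t<p .
\end{equation}
Let $\POL^{ss}_{d,m\times m}$ be the vector space of skew-symmetric
matrix polynomials of grade $d$,
\[
P(\lambda)=\lambda^dA_d+\dots+\lambda A_1+A_0,\qquad
A_i=-A_i^T\in\CC^{m\times m},
\]
with the Euclidean topology. Here $A_d=0$ is allowed, and we put
$\deg0=-\infty$. The rank of $P$ is its rank over the field
$\CC(\lambda)$, and it is even. We write
\[
\cR=\{P\in\POL^{ss}_{d,m\times m}:\rank P\le2r\}.
\]
This set is closed, since it is defined by the vanishing of the
coefficients of all minors of order $2r+1$.

A number $\mu\in\CC$ is an \emph{eigenvalue} of $P$ if
$\rank P(\mu)<\rank P$, and $\infty$ is an eigenvalue if
$\rank A_d<\rank P$. These are exactly the points at which $P$ has
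elementary divisors. A \emph{minimal basis} of the right null space of
$P$ over $\CC(\lambda)$ is a basis of polynomial vectors with the least
possible sum of degrees. The degrees of its vectors are the \emph{right
minimal indices} of $P$. The left minimal indices are the right minimal
indices of $P^T=-P$, so the two lists coincide. The elementary divisors,
finite and infinite, and the minimal indices form the \emph{complete
eigenstructure} of $P$. The \emph{orbit} $\orb(P)$ consists of the
elements of $\POL^{ss}_{d,m\times m}$ that have the complete
eigenstructure of $P$, and $\overline{\orb}(P)$ is its closure.

We recall the basic property of minimal bases
\cite[Main Theorem]{Forn75}. If $z_1,\dots,z_q$ is a minimal basis with
degrees $\varepsilon_1,\dots,\varepsilon_q$, then every polynomial vector
in its span equals $\sum_if_iz_i$ with unique polynomials $f_i$, and it
has degree $\max_i(\deg f_i+\varepsilon_i)$. Let $\Pi_k$, for $k\ge0$, be
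the $k$-dimensional space of scalar polynomials of degree less than $k$.
It follows that, if $P$ has right minimal indices
$\varepsilon_1,\dots,\varepsilon_q$, then
\begin{equation}\label{eq:nu}
\nu_k(P):=\dim_{\CC}\{x\in\Pi_k^m:Px=0\}
=\sum_{i=1}^q\max\{k-\varepsilon_i,0\}.
\end{equation}

Finally, for $u,v\in\CC[\lambda]^m$ we put
\[
u\wedge v:=uv^T-vu^T .
\]
This matrix is skew-symmetric of rank at most two. The product is
bilinear over $\CC[\lambda]$, with $u\wedge u=0$ and
$u\wedge v=v\wedge(-u)$.

\section{Auxiliary results on sums of rank-two matrix polynomials}
\label{sec:aux}

\subsection{A decomposition with degree bounds}

We first ignore degrees. The following lemma is a weak version of the
skew-symmetric Smith form \cite{MMMM13}, and we include the standard
argument.

\begin{lemma}\label{lem:wedge}
Every $m\times m$ skew-symmetric matrix polynomial $P$ of rank at most
$2s$ can be written as $\sum_{i=1}^su_i\wedge v_i$ with
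$u_i,v_i\in\CC[\lambda]^m$.
\end{lemma}

\begin{proof}
We use induction on $s$, the case $P=0$ being trivial. Since
$F^T(u\wedge v)F=(F^Tu)\wedge(F^Tv)$, we may replace $P$ by $F^TPF$ for
any unimodular $F$. Choose $F$ so that the $(1,2)$ entry $g$ is nonzero
and has the least possible degree. Then $g$ divides the whole first row.
Indeed, for $k\ge3$, subtracting a suitable multiple of column $2$ from
column $k$, and doing the same with the rows, replaces the $(1,k)$ entry
by its remainder modulo $g$. A permutation moves this remainder to
position $(1,2)$, so it must be zero.

Thus $u=Pe_1/g$ and $v=Pe_2$ are polynomial vectors, where $e_j$ is the
$j$th unit vector. Their first two entries are $(0,-1)$ and $(g,0)$,
respectively, so $P-u\wedge v$ annihilates $e_1$ and $e_2$. It also
annihilates $\ker P$, because $u^T$ and $v^T$ are multiples of rows of
$P$. The leading $2\times2$ block of $P$ is nonsingular, so $\ker P$
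meets the span of $e_1,e_2$ trivially. Hence
$\rank(P-u\wedge v)\le\rank P-2$, and the induction hypothesis applies.
\end{proof}

Next we bound the degrees. For pencils, such a decomposition was derived
from the canonical form in \cite{DeMM22}. For polynomials of rank $2r$
without eigenvalues it is contained in \cite[Thm.~3.5]{DmDH26}. Our proof
adapts the classical column reduction of polynomial matrices
\cite{Forn75}: each reduction step is paired with a correction that keeps
the sum unchanged.

\begin{theorem}\label{th:dec}
Every $P\in\cR$ can be written as
\begin{equation}\label{eq:dec}
P=\sum_{i=1}^ru_i\wedge v_i,\qquad \deg u_i\le d_i,\quad
\deg v_i\le d-d_i,
\end{equation}
with $u_i,v_i\in\CC[\lambda]^m$ and integers
$0\le d_i\le\lfloor d/2\rfloor$.
\end{theorem}

\begin{proof}
We may assume that $\rank P=2s>0$. By Lemma~\ref{lem:wedge} there are
expressions $P=\sum_{i=1}^su_i\wedge v_i$. None of them contains a zero
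vector, since otherwise $\rank P<2s$. Choose one that minimizes
$\sum_i(\deg u_i+\deg v_i)$, and let $h=\max_i(\deg u_i+\deg v_i)$. It is
enough to show that $h\le d$. Indeed, we can then arrange
$d_i:=\deg u_i\le\deg v_i$ by using $u\wedge v=v\wedge(-u)$, and append
$r-s$ zero terms.

Suppose that $h>d$. Let $I$ be the set of indices at which the maximum is
attained, and let hats denote leading coefficient vectors. The
coefficient of $\lambda^h$ in $P$ is
\[
\sum_{i\in I}\hat u_i\wedge\hat v_i=0 .
\]
If the vectors $\hat u_i,\hat v_i$ with $i\in I$ were linearly
independent, this sum would have rank $2|I|$. So they satisfy a
nontrivial linear relation. Among the vectors $u_i,v_i$ whose leading
coefficients occur in it, pick one of largest degree. After renumbering,
and using $u\wedge v=v\wedge(-u)$ if necessary, we may assume that it is
$u_1$. With $I'=I\setminus\{1\}$, the relation can be written as
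\[
\hat u_1+b_1\hat v_1+\sum_{i\in I'}(a_i\hat u_i+b_i\hat v_i)=0 .
\]
By the choice of $u_1$, all of
$f_i=a_i\lambda^{\deg u_1-\deg u_i}$ and
$g_i=b_i\lambda^{\deg u_1-\deg v_i}$ are polynomials. Define
\[
u_1'=u_1+g_1v_1+\sum_{i\in I'}(f_iu_i+g_iv_i),\qquad
u_i'=u_i+g_iv_1,\quad v_i'=v_i-f_iv_1\quad(i\in I'),
\]
and keep all other vectors. The new vectors again represent $P$, because
\begin{align*}
u_1'\wedge v_1&=u_1\wedge v_1+\sum_{i\in I'}(f_iu_i+g_iv_i)\wedge v_1,\\
u_i'\wedge v_i'&=u_i\wedge v_i-(f_iu_i+g_iv_i)\wedge v_1\qquad(i\in I').
\end{align*}
The linear relation gives $\deg u_1'<\deg u_1$. No other degree
increases, since for $i\in I'$ we have
\[
\deg(g_iv_1)\le h-\deg v_i=\deg u_i,\qquad
\deg(f_iv_1)\le h-\deg u_i=\deg v_i .
\]
This contradicts minimality.
\end{proof}

\subsection{A dense parametrization}

The tuples $(u_1,v_1,\dots,u_r,v_r)$ of vectors in $\CC[\lambda]^m$ with
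$\deg u_i\le\lfloor d/2\rfloor$ and $\deg v_i\le\lceil d/2\rceil$ form a
vector space, which we identify with $\CC^N$, $N=mr(d+2)$. Consider the
polynomial map
\[
\Phi:\CC^N\to\cR,\qquad
\Phi(u_1,v_1,\dots,u_r,v_r)=\sum_{i=1}^ru_i\wedge v_i .
\]
The next statement is \cite[Thm.~3.1]{DmDH26}, now proved without using
the generic eigenstructure. The idea of moving one unit of degree from
$v_i$ to $u_i$ by a small perturbation comes from \cite{DmDV25} and
\cite[Thm.~3.7]{DmDH26}.

\begin{lemma}\label{lem:dense}
The image of $\Phi$ is dense in $\cR$.
\end{lemma}

\begin{proof}
Let $\cD_a=\{u\wedge v:\deg u\le a,\ \deg v\le d-a\}$. Suppose that
$0\le a<\lfloor d/2\rfloor$, $\deg u\le a$, and $\deg v\le d-a$. Write
$v=c+\lambda w$ with $c\in\CC^m$ and $\deg w\le d-a-1$. For $\tau\ne0$,
\[
u\wedge v-\tau\,c\wedge w=(\lambda u-\tau c)\wedge(w+\tau^{-1}u),
\]
and the right-hand side lies in $\cD_{a+1}$ because $a\le d-a-1$. Letting
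$\tau\to0$ gives $\cD_a\subseteq\overline{\cD_{a+1}}$. By iteration,
every term in \eqref{eq:dec} is a limit of elements of
$\cD_{\lfloor d/2\rfloor}$. Adding the $r$ terms proves the lemma.
\end{proof}

\section{The generic eigenstructure for bounded rank and arbitrary grade}
\label{sec:main}

With the notation \eqref{eq:pbt}, let $\mathbf W$ be the complete
eigenstructure that has no elementary divisors and whose left and right
minimal indices are both given by the list
\[
\underbrace{\beta+1,\dots,\beta+1}_{t},\ 
\underbrace{\beta,\dots,\beta}_{p-t}.
\]
We first show that two inequalities force this eigenstructure. Rank tests
of this type were used for polynomials of full rank in
\cite{VaDo18,DoVa19}; the maps $S_k$ below correspond to the trimmed
Sylvester matrices of \cite{DoVa19}.

\begin{lemma}\label{lem:test}
Let $P\in\cR$ satisfy
\begin{equation}\label{eq:test}
\nu_\beta(P)=0\qquad\text{and}\qquad\nu_{\beta+1}(P)\le p-t .
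\end{equation}
Then $P$ has degree $d$, rank $2r$, and complete eigenstructure
$\mathbf W$.
\end{lemma}

\begin{proof}
Write \eqref{eq:dec} as $P=LJL^T$, where
$L=[u_1\ v_1\ \cdots\ u_r\ v_r]$ and $J$ is the direct sum of $r$ copies
of $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Then
$A_d=L_\infty JL_\infty^T$, where the columns of $L_\infty$ are the
coefficients of $\lambda^{d_i}$ in $u_i$ and of $\lambda^{d-d_i}$ in
$v_i$. For $k\ge1$ consider the linear map
\[
S_k:\Pi_k^m\to\bigoplus_{i=1}^r(\Pi_{k+d_i}\oplus\Pi_{k+d-d_i}),\qquad
x\mapsto L^Tx .
\]
Its domain has dimension $mk$ and its target has dimension $2rk+rd$, so
\begin{equation}\label{eq:count}
\nu_k(P)\ge\dim\ker S_k\ge pk-rd .
\end{equation}

For $k=\beta+1$ the right-hand side equals $p-t$. By \eqref{eq:test},
equality then holds in \eqref{eq:count}, so $S_{\beta+1}$ is onto.
Evaluating at any $\mu\in\CC$ shows that $L(\mu)^T:\CC^m\to\CC^{2r}$ is
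onto. Taking the coefficients of $\lambda^{\beta+d_i}$ and
$\lambda^{\beta+d-d_i}$ in the respective components shows that
$L_\infty^T$ is onto. Hence all the matrices $P(\mu)$ and $A_d$ have rank
$2r$. Therefore $P$ has degree $d$, rank $2r$, and no finite or infinite
elementary divisors.

Thus $P$ has $p$ right minimal indices $\varepsilon_i$. Comparing
\eqref{eq:nu} with \eqref{eq:count} for large $k$ gives
$\sum_i\varepsilon_i\le rd=p\beta+t$. By \eqref{eq:nu} and
\eqref{eq:test}, all the $\varepsilon_i$ are at least $\beta$, and at
most $p-t$ of them equal $\beta$. So exactly $t$ of them equal $\beta+1$,
and the others equal $\beta$.
\end{proof}

We also need one polynomial that passes the test. Its existence follows
from the realization results in \cite{DDMV16,Dmyt17}, but it is quick to
construct one directly. The matrix $B$ below is modelled on the zigzag
matrices of \cite{DDMV16}.

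\begin{lemma}\label{lem:example}
There is a polynomial $W\in\cR$ that satisfies \eqref{eq:test}.
\end{lemma}

\begin{proof}
Put $n_j=j\beta+\min\{j,t\}$ for $j=0,\dots,p$. Then $n_0=0$, $n_p=rd$,
and $n_j-n_{j-1}\in\{\beta,\beta+1\}$. Write $n_j=(i_j-1)d+c_j$ with
$1\le i_j\le r$ and $0\le c_j\le d$. With $e_1,\dots,e_r$ the unit
vectors of $\CC^r$, define
\begin{gather*}
C=[\lambda^de_1-e_2\ \ \cdots\ \ \lambda^de_{r-1}-e_r],\qquad
D=[\lambda^{c_0}e_{i_0}\ \ \cdots\ \ \lambda^{c_p}e_{i_p}],\\
B=[C\ \ D],\qquad W=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix},
\end{gather*}
where $C$ is empty if $r=1$. Since $B$ has size $r\times(r+p)$ and degree
at most $d$, we have $W\in\cR$. The row
$\Lambda=[1\ \ \lambda^d\ \ \cdots\ \ \lambda^{(r-1)d}]$ satisfies
\[
\Lambda C=0,\qquad
\Lambda D=[\lambda^{n_0}\ \ \cdots\ \ \lambda^{n_p}] .
\]
The $r-1$ columns of $C$ are linearly independent, and $\Lambda D\ne0$,
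so $B$ has rank $r$. Hence the null vectors of $W$ have the form
$(0,x,y)$ with $Cx+Dy=0$. Such a vector is determined by $y$, and
$\Lambda Dy=0$. Therefore $\nu_k(W)\le\dim\ker\varphi_k$, where
\[
\varphi_k:\Pi_k^{p+1}\to\CC[\lambda],\qquad
\varphi_k(y_0,\dots,y_p)=\sum_{j=0}^p\lambda^{n_j}y_j .
\]
The image of $\varphi_k$ is spanned by the monomials whose exponents lie
in the intervals $[n_j,n_j+k)$. For $k=\beta$ these intervals are
disjoint, so $\varphi_\beta$ is injective. For $k=\beta+1$ their union is
$[0,rd+\beta+1)$, so
\[
\dim\ker\varphi_{\beta+1}=(p+1)(\beta+1)-(rd+\beta+1)=p-t .\qedhere
\]
\end{proof}

We can now prove the main result. It is \cite[Thm.~4.3]{DeDD24} for even
$d$ and \cite[Thm.~5.2]{DmDo18} for odd $d$.

\begin{theorem}\label{th:main}
Let $d\ge1$ and $2\le2r\le m-1$, and put
$\beta=\lfloor rd/(m-2r)\rfloor$ and $t=rd\bmod(m-2r)$. There is a
polynomial $W\in\POL^{ss}_{d,m\times m}$ of degree $d$ and rank $2r$,
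without finite or infinite elementary divisors, whose left minimal
indices, and likewise whose right minimal indices, are $\beta+1$ repeated
$t$ times and $\beta$ repeated $m-2r-t$ times. The polynomials of rank at
most $2r$ form a closed subset of $\POL^{ss}_{d,m\times m}$, and this
subset is $\overline{\orb}(W)$.
\end{theorem}

\begin{proof}
Take $W$ from Lemma~\ref{lem:example}. By Lemma~\ref{lem:test} it has the
stated properties, and these determine $\orb(W)$. Every element of
$\orb(W)$ has $m-2r$ right minimal indices, and hence rank $2r$. As $\cR$
is closed, $\overline{\orb}(W)\subseteq\cR$.

For the reverse inclusion, let $T_k(P)$ be the matrix, in monomial bases,
of the map $x\mapsto Px$ from $\Pi_k^m$ to $\Pi_{k+d}^m$. It depends
linearly on $P$, and $\nu_k(P)=mk-\rank T_k(P)$. For $k=\beta$ and for
$k=\beta+1$, choose a minor of order $\rank T_k(W)$ that is nonzero at
$W$, a minor of order zero being $1$. Let $\Delta(P)$ be the product of
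these two minors, evaluated at $P$. Then $\Delta$ is a polynomial in the
coefficients of $P$, and $\Delta(W)\ne0$. If $P\in\cR$ and
$\Delta(P)\ne0$, then $\nu_k(P)\le\nu_k(W)$ for $k=\beta,\beta+1$, so
$P\in\orb(W)$ by Lemma~\ref{lem:test}.

By Lemma~\ref{lem:dense}, $W$ is a limit of values of $\Phi$. Hence the
polynomial $\Delta\circ\Phi$ is not identically zero, and the set
$\Omega$ where it does not vanish is dense in $\CC^N$. We have just seen
that $\Phi(\Omega)\subseteq\orb(W)$. Lemma~\ref{lem:dense} and the
continuity of $\Phi$ now give
\[
\cR=\overline{\Phi(\CC^N)}=\overline{\Phi(\Omega)}
\subseteq\overline{\orb}(W).\qedhere
\]
\end{proof}

\begin{example}
Let $m=7$, $r=2$, and $d=2$. Then $p=3$, $\beta=t=1$, and
$(n_0,\dots,n_3)=(0,2,3,4)$. In Lemma~\ref{lem:example} we may take
\[
B=\begin{bmatrix}\lambda^2&1&0&0&0\\-1&0&1&\lambda&\lambda^2\end{bmatrix}.
\]
The vectors $(1,-\lambda^2,1,0,0)^T$, $(0,0,\lambda,-1,0)^T$, and
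$(0,0,0,\lambda,-1)^T$ form a minimal basis of its null space. So $W$ has
minimal indices $2,1,1$, as listed in \cite[Table~2]{DeDD24}.
\end{example}

\begin{remark}
The same proof shows that the real polynomials in $\orb(W)$ are dense
among the real polynomials in $\cR$. Indeed, Section~\ref{sec:aux} holds
word for word over $\mathbb R$, both $W$ and $\Delta$ have real
coefficients, and a nonzero real polynomial is nonzero on a dense subset
of $\mathbb R^N$.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}

For $d\ge1$ and $2\le2r\le m-1$, we have derived the generic
eigenstructure of $m\times m$ skew-symmetric matrix polynomials of grade
$d$ and rank at most $2r$ from a decomposition into terms of rank at most
two. The parity of $d$ enters only through the degree bounds
$\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ in the map $\Phi$, and the
eigenstructure depends only on their sum. This explains why \cite{DmDo18}
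and \cite{DeDD24} arrive at the same formula.

It is natural to try this approach on other structures that lack
structured linearizations in even grade, such as symmetric and
palindromic polynomials. The proofs of Theorem~\ref{th:dec} and
Lemma~\ref{lem:dense} both use $u\wedge u=0$, so those cases would need
additional arguments.

\end{document}
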